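# Exact Scale Thresholds and Optimal Rates for Score Distillation in Continuous Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

Noise-interpolated score distillation trains a one-step language generator on queries that reuse the generator's input noise. The existing consistency guarantee at fixed coupling requires a continuum of noise scales and gives no rate. We determine how many scales are needed and how fast the error decays. Let $L\ge4$ be the sequence length, and let $\rho$ be the least degree at which polynomials interpolate every function on the token codebook. For every codebook, $\rho L$ scales suffice. The Wasserstein error is then bounded by a multiple of the square root of the loss if the target uses only vertices of the codebook hull, and of its fourth root otherwise. The exponent is optimal for every target. The number of scales is optimal for one-hot and generic codebooks: with $\rho L-1$ positive scales, every full-support target admits generators with vanishing loss and a fixed, incorrect token law. For one-hot targets with at most $N\ge8$ sequences, the exact worst-case threshold is $\min\{L,\lfloor\log_2N\rfloor+1\}$.

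## 1. Introduction

Continuous diffusion language models (CDLMs) produce text by denoising token embeddings. Score distillation replaces this iterative process with a single generator call, trained so that its noisy outputs match noisy data (Luo et al., 2023; Yin et al., 2024). When the added noise is independent of the output, Gaussian deconvolution shows that an exact match at one noise level determines the clean law.

Jiang et al. (2026) improve language distillation through noise-interpolated perturbations (NIP), which mix the generator's own input into the added noise. Deconvolution no longer applies, because an error in the output law can be offset by dependence between output and noise. Their Proposition 2 shows that vanishing loss still implies convergence if the coefficient of the reused noise sweeps an interval. The proof uses compactness and analytic continuation. It does not bound the error at positive loss or cover any finite collection of positive scales.

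We show that consistency is governed by a count of scales. With $K$ positive scales, the queries determine all output moments up to degree $K$. In the other direction, different token positions can conceal an error from different scales. These two effects meet at the same threshold.

The paper makes three contributions:

- For every codebook, we replace the interval by $\rho L$ arbitrary scales and prove an error bound with the optimal exponent for each target (Theorem 1).
- We show that $\rho L$ scales are necessary for a class of codebooks that includes one-hot, generic, and generic equal-norm embeddings (Theorem 2).
- We show that targets with $N$ sequences need only $O(\rho\log N)$ scales, and find the exact worst-case number for one-hot embeddings (Theorem 3).

## 2. Preliminaries

**Codebooks and generators** Let $\mathcal E=\{e_1,\dots,e_V\}\subset\mathbb R^d$ consist of $V\ge2$ distinct codewords, with convex hull $C$ of diameter $D$. A target is a law $P$ on $\mathcal E^L$, and $X\sim P$. A generator is a measurable map $M:\mathbb R^{Ld}\to C^L$ applied to a standard Gaussian $U$. We also write $M$ for the endpoint $M(U)$, and $W_1(M,P)$ for the Euclidean Wasserstein distance from its law to $P$. The density of $\mathcal N(0,s^2I)$ is $\phi_s$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. We assume $L\ge4$.

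The *interpolation degree* $\rho$ is the least integer such that every function on $\mathcal E$ is the restriction of a polynomial of degree at most $\rho$. Thus $1\le\rho\le V-1$, and one-hot codebooks have $\rho=1$.

**Noise-interpolated queries** A query condition $r$ specifies a signal level $\alpha_r>0$, a noise level $\sigma_r>0$, and a coupling strength $\kappa(r)\in[0,1)$. Put $s=\sigma_r/\alpha_r$ and $b=\kappa(r)s$. After division by $\alpha_r$, which preserves KL divergence, the query and its reference are

$$
Y_r=M+bU+\sqrt{s^2-b^2}\,\xi\sim Q_r,\qquad P_r=\operatorname{Law}(X+sZ),
$$

where $\xi$ and $Z$ are fresh standard Gaussians. Given a sampler $\nu$ and weights $\lambda\ge0$, let $\Lambda=\lambda\nu\ne0$ and

$$
\mathcal L(M)=\int D_{\mathrm{KL}}(Q_r\|P_r)\,\Lambda(dr).\tag{1}
$$

The schedule *identifies* $P$ if $\mathcal L(M_n)\to0$ implies $W_1(M_n,P)\to0$ for every sequence of generators.

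**The order of a schedule** Let $\mathcal B$ be the essential range of $b$ under $\Lambda$. The *order* is $K=|\mathcal B|$ if $0\notin\mathcal B$, and $K=\infty$ otherwise. A schedule is *bounded* if its total weight $|\Lambda|$ is finite and $s\ge s_0>0$ almost everywhere. The second condition is automatic when $K<\infty$. Only our lower bounds use boundedness.

**Existing guarantees** Proposition 2 of Jiang et al. (2026) proves identification when $\nu$ has positive density, $\lambda$ is positive and finite, and $b$ is continuous and strictly monotone on an interval. Such schedules have $K=\infty$.

Their Proposition 3 treats decoding. Suppose that each codeword has a unit vector $h_v$ with $h_v^\top(e_v-e_w)\ge\gamma_E>0$ for all $w\ne v$, as one-hot and equal-norm codebooks do. If $M_i=\sum_vp_{iv}e_v$ for token probabilities $p_{iv}$, then the argmax sequence $\widehat X$ satisfies

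$$
D_{\mathrm{TV}}(\operatorname{Law}(\widehat X),P)\le(2/\gamma_E)\,W_1(M,P).\tag{2}
$$

Further connections are discussed in Appendix A.

## 3. Understanding What Coupled Queries Reveal

### 3.1. Polynomial dependence on the noise scale

For a real polynomial $f$, let $f_s=e^{-s^2\Delta/2}f$. Equivalently, $f_s(y)=\mathbb Ef(y+\mathrm isZ')$ for an independent standard Gaussian $Z'$. This is the classical correction for Gaussian measurement error (Stefanski, 1989). Averaging over independent Gaussian noise of variance $c^2$ acts on polynomials as $e^{c^2\Delta/2}$. Hence

$$
\int f_s\,d(Q_r-P_r)=g_f(b),\qquad
g_f(b):=\mathbb Ef\big(M+b(U+\mathrm iZ')\big)-\mathbb Ef(X).\tag{3}
$$

Suppose $\deg f\le k$, with $k\ge1$. Then $g_f$ is a real polynomial in $b$. Its coefficient of $b^k$ is the mean of the degree-$k$ homogeneous part of $f$ at $U+\mathrm iZ'$. This mean is zero, since the law of $U+\mathrm iZ'$ is invariant under multiplication by complex numbers of modulus one. Therefore

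$$
\deg g_f<k,\qquad g_f(0)=\mathbb Ef(M)-\mathbb Ef(X).\tag{4}
$$

> **Finding 1: Each scale reveals one more degree of moments.** Exact matching at $K$ distinct scales forces the endpoint and target moments to agree up to degree $K$, however the endpoint depends on its noise.

To measure the cost of extrapolating to $b=0$, fix a cutoff $\bar s$ and let $\mu$ be the image under $b$ of $\min\{\lambda,1\}\mathbf 1\{s\le\bar s\}\nu$. Let $\Gamma_k$ be the least constant such that

$$
|g(0)|\le\Gamma_k\|g\|_{L^2(\mu)}\qquad\text{whenever }\deg g<k.\tag{5}
$$

If $K\ge k$, then for large $\bar s$ the measure $\mu$ has either at least $k$ support points or an atom at zero. In both cases $\Gamma_k<\infty$. We always choose $\bar s$ in this way.

### 3.2. Cancellation across token positions

A *coupling* is a pair $(M,U)$ in which $U$ is standard Gaussian and $M$ takes finitely many values in $C^L$, without necessarily being a function of $U$. Its loss is again defined by Eq. (1). Lemma 3 in Appendix C approximates couplings by generators.

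Say that a family $(h_e)_{e\in\mathcal E}$ of integrable functions on $\mathbb R^d$ *cancels* $t\in\mathbb R$ if $\sum_eh_e(w-te)=0$ for all $w$. Given one family at each position and a scalar $a$, consider

$$
\pi(x,u)=P(x)\phi(u)+a\prod_ih^{(i)}_{x_i}(u_i).\tag{6}
$$

Its image under $(x,u)\mapsto u+tx$ has density

$$
\sum_xP(x)\phi(w-tx)+a\prod_i\sum_eh_e^{(i)}(w_i-te).
$$

The second term vanishes as soon as one position cancels $t$.

Suppose that $\pi\ge0$, that $\mathcal B=\{b_1,\dots,b_K\}\subset(0,\infty)$, and that each of $0,1/b_1,\dots,1/b_K$ is cancelled at some position. Taking $t=0$ shows that $\pi$ is a probability law with standard Gaussian $u$-marginal. Taking $t=1/b_j$ shows that $M+b_jU$ has the law of $X+b_jZ$. Fresh noise preserves this equality, so $\pi$ is a coupling with zero loss.

> **Finding 2: Positions can share the work of hiding an error.** The perturbation in Eq. (6) is invisible at a scale whenever one factor cancels that scale. It still changes the token law if $a\ne0$ and every factor has a component with nonzero integral.

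## 4. Endpoint and Decoded-Token Guarantees

### 4.1. Optimal rates from finitely many scales

Set $\tau=1/2$ if every codeword used by $P$ is a vertex of $C$, and $\tau=1/4$ otherwise. Constants denoted by $A$ or $A_1$ depend only on $\mathcal E$ and $\bar s$.

**Theorem 1** (Sharp endpoint stability)**.** *If $K\ge\rho L$, then every target and generator satisfy*

$$
W_1(M,P)\le A^L\big(\Gamma_{\rho L}^2\,\mathcal L(M)\big)^\tau.\tag{7}
$$

*For every bounded schedule, the following lower bounds hold.*

*(a) For each target there is $c<\infty$ such that, for all small $\delta>0$, some generator has $W_1(M,P)\ge\delta$ and $\mathcal L(M)\le c\,\delta^{1/\tau}$.*

*(b) There are $c'>0$ and $\beta<1$, depending only on $\mathcal E$ and $s_0$, such that for every $L$ some target with $\tau=1/2$ and some generator have $W_1(M,P)\ge c'$ and $\mathcal L(M)\le2|\Lambda|\beta^L$.*

The proof is in Appendices B and C.2. By Eq. (2), the joint argmax law has total variation error $O(\sqrt{\mathcal L})$ for one-hot and equal-norm codebooks.

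The capped schedule of Jiang et al. (2026) has $s=e^{r/2}$ on a bounded band of conditions, with $b=\sqrt{w_{\max}}\,e^{r/2}$ where the cap is active. Suppose its weights are integrable, and that the weights and sampling density are bounded below on an interval in the capped region. Then $\Gamma_k=e^{O(k)}$ by Appendix B.3. The best constant in the square-root bound is therefore $e^{\Theta(L)}$.

### 4.2. The exact number of scales

Call $\mathcal E$ *regular* if every polynomial of degree less than $\rho$ that vanishes on $\mathcal E$ also vanishes on a set $\Sigma\supset\mathcal E$ of one of two fixed kinds. Either $\Sigma$ is the affine hull of $\mathcal E$, or that hull has dimension at least two and $\Sigma$ is a sphere in it.

Every codebook with $\rho\le2$ is regular, with $\Sigma$ its affine hull. Independent codewords drawn from a density on $\Sigma=\mathbb R^d$, or on a sphere $\Sigma$ with $d\ge2$, are almost surely regular. Indeed, a polynomial that does not vanish identically on $\Sigma$ vanishes on a null subset. Each new codeword therefore raises the rank of evaluation in a given degree until that rank equals the dimension of the polynomials restricted to $\Sigma$. In degree $\rho-1$ the rank is below $V$, so it has reached this dimension.

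**Theorem 2** (Exact identification threshold)**.** *Let $\mathcal E$ be regular, let $P$ have full support on $\mathcal E^L$, and let $|\Lambda|<\infty$. The schedule identifies $P$ if and only if*

$$
K\ge\rho L.
$$

*If $K<\rho L$, there are generators with values in $\mathcal E^L$ whose losses tend to zero and whose common endpoint law differs from $P$.*

The proof is in Appendix C.3. The locations of the positive scales do not affect the threshold. At $L=1024$, a one-hot model needs exactly 1,024 of them. Quadratics on a sphere in $\mathbb R^d$ have dimension $d(d+3)/2$. Hence a generic equal-norm codebook with $V=50{,}257$ and $316\le d\le V-2$ has $\rho=2$ and needs exactly 2,048.

### 4.3. Targets with few sequences

An empirical text distribution occupies a small part of $\mathcal E^L$. This reduces the number of scales needed, with no restriction on the generator.

**Theorem 3** (Logarithmic threshold for sparse targets)**.** *Let $N\ge8$ and $k=\min\{L,\lfloor\log_2N\rfloor+1\}$. If $K\ge\rho k$, then every target supported on at most $N$ sequences and every generator satisfy*

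$$
W_1(M,P)\le L^{3/2}(AN)^k\big(\Gamma_{\rho k}^2\,\mathcal L(M)\big)^\tau.\tag{8}
$$

*If $K<k$ and $|\Lambda|<\infty$, some such target is not identified. In particular, the threshold for one-hot codebooks is exactly $k$.*

For one-hot sequences of length 1,024, any 24 positive scales identify every corpus of at most $10^7$ sequences, whereas no 23 do. When $K$ is fixed and $L$ grows, the failure can be almost complete.

**Proposition 4** (Invalid sequences at vanishing loss)**.** *Let $|\Lambda|<\infty$ and $\mathcal B=\{b_1,\dots,b_K\}\subset(0,\infty)$, with $K<L$. For every codebook there are a target $P$ and generators $M_n$ with values in $\mathcal E^L$ such that $\mathcal L(M_n)\to0$ and*

$$
\Pr(M_n\notin\operatorname{supp}P)=1-(1-\delta)^{\lfloor L/(K+1)\rfloor},\qquad
\delta=\prod_{j=1}^K2\Phi\Big(-\frac{\|e_1-e_2\|}{2b_j}\Big).
$$

Both results are proved in Appendix D. A schedule with one fixed noisy matching boundary has constant $b>0$, however many query levels it uses. Proposition 4 applies to it with $K=1$.

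## 5. Discussion

The schedule and the codebook play separate roles in coupled distillation. The number of scales decides whether the target can be identified, while their placement and weights enter the constant. The codebook determines the threshold through its interpolation degree and the exponent through its convex geometry.

The results concern the population loss with exact reference marginals. The generators in the lower bounds are piecewise constant, and we do not claim that neural training finds them. For nonregular codebooks, which necessarily have $\rho\ge3$, we place the threshold between $2L$ and $\rho L$ but do not determine it. We also do not know whether the factor $N^{O(\log N)}$ in Eq. (8) can be made polynomial.

## AI use statement

An AI model developed the proofs and wrote this paper. The proofs have not been formally verified, and none relies on numerical experiments.

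## A. Related Work

### A.1. Consistency of language distillation

The closest result is Proposition 2 of Jiang et al. (2026), whose query model and effective scale $b$ we adopt. They also prove consistency under independent or vanishing coupling. For independent noise and distinct equal-norm codewords, Le Van Kiem et al. (2026, Theorem 1) show that the distribution-matching loss is zero exactly at the data law. Those results give neither a rate in the loss nor a threshold for positive coupling scales.

### A.2. Projections, mixtures, and marginals

The variables $M+bU$ are linear projections of $(M,U)$. Recovering moments from projections by polynomial interpolation is classical (Rényi, 1952). Alternating products that vanish under prescribed projections are the switching components of discrete tomography (see Alpers and Larman, 2014), and Eq. (6) adapts that idea. Here the perturbation must also lie on a given codebook, be dominated by a Gaussian, and change the token marginal. Lemma 4 meets these constraints while cancelling $\rho$ directions at a single position.

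For arbitrary laws on a ball, Cholaquidis (2026) proves sharp logarithmic stability from limited-angle projections, using parity for the lower bound. In our setting, the finite support of the target permits finitely many scales and power-law rates.

Corrected moments and nonnegative polynomials vanishing on the atoms are standard tools for Gaussian mixtures (Wu and Yang, 2020). The fourth-root loss from splitting an atom goes back to Chen (1995). Kahle (2008) shows that a law with fewer than $2^k$ atoms is determined by its $k$-coordinate marginals. Lemma 5 is a quantitative form of that fact.

## B. From Query Loss to Endpoint Error

### B.1. Moment recovery

For a polynomial $f$, define

$$
\|f\|_*=\sup_{0<s\le\bar s}\Big(\mathbb E\max_{x\in C^L}|f_s(x+sZ)|^2\Big)^{1/2}<\infty.
$$

If $f$ depends on one position, this quantity does not depend on $L$. If $f$ and $g$ depend on disjoint sets of positions, then $(fg)_s=f_sg_s$, and independence gives $\|fg\|_*\le\|f\|_*\|g\|_*$.

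**Lemma 1** (Stable moment recovery)**.** *If $1\le k\le K$ and $\deg f\le k$, then*

$$
|\mathbb Ef(M)-\mathbb Ef(X)|\le2\Gamma_k\|f\|_*\sqrt{\mathcal L(M)}.
$$

*Proof.* Fix a condition with $s\le\bar s$, and let $q,p$ be the densities of $Q_r,P_r$. Under either law, the query is a point of $C^L$ plus $s$ times a standard Gaussian. Thus $\|f_s\|_{L^2(q)}$ and $\|f_s\|_{L^2(p)}$ are at most $\|f\|_*$, regardless of dependence. Factoring $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$ in Eq. (3) and applying Cauchy–Schwarz gives

$$
|g_f(b)|^2\le4\|f\|_*^2\int(\sqrt q-\sqrt p)^2\le4\|f\|_*^2D_{\mathrm{KL}}(Q_r\|P_r).
$$

Integrating yields $\|g_f\|_{L^2(\mu)}^2\le4\|f\|_*^2\mathcal L(M)$. Now apply Eqs. (4) and (5). □

### B.2. Rounding to codewords

Let $\widetilde M_i$ be a nearest codeword to $M_i$, with a fixed tie rule.

**Lemma 2** (Rounding and marginal errors)**.** *Let $m\ge4$ and $K\ge\rho m$. Suppose $\eta:=(\Gamma_{\rho m}^2\mathcal L(M))^\tau\le1$. For every position $i$ and every set $J$ of at most $m$ positions,*

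$$
\mathbb E\|M_i-\widetilde M_i\|\le A_1\eta,\qquad
\|\operatorname{Law}(\widetilde M_J)-\operatorname{Law}(X_J)\|_1\le A_1^m\eta.
$$

*Proof.* Put $\epsilon=\Gamma_{\rho m}\sqrt{\mathcal L(M)}$, so that $\epsilon\le\epsilon^{2\tau}=\eta$. Choose polynomials $\ell_e$ of degree at most $\rho$ with $\ell_e(e')=\mathbf 1\{e=e'\}$ on $\mathcal E$. Replacing one of them by one minus the sum of the others, we may assume $\sum_e\ell_e\equiv1$. Then $\sum_e\ell_e^2\ge1/V$.

If $\tau=1/4$, set $w_e(x)=\|x-e\|^2$. If $\tau=1/2$ and $e$ is not a vertex, set $w_e=D$. If $\tau=1/2$ and $e$ is a vertex, scale an exposing functional to obtain an affine $w_e$ with $w_e(e)=0$ and $w_e(e')\ge\|e'-e\|$ on $\mathcal E$. Convexity of the norm extends this inequality to $C$.

In either case $\Psi=\sum_e\ell_e^2w_e$ has degree at most $2\rho+2\le\rho m$, and

$$
\Psi(X_i)=0\ \text{ almost surely},\qquad
\Psi(x)\ge V^{-1}\operatorname{dist}(x,\mathcal E)^{1/(2\tau)}\ \text{ on }C.
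$$

Lemma 1 and Jensen's inequality give $\mathbb E\|M_i-\widetilde M_i\|\le(2V\|\Psi\|_*\epsilon)^{2\tau}$. This is the first claim.

For $x\in\mathcal E^J$, let $F_x(y)=\prod_{i\in J}\ell_{x_i}(y_i)$. This polynomial has degree at most $\rho m$ and equals $\mathbf 1\{y_J=x\}$ on $\mathcal E^L$. By Lemma 1,

$$
\sum_x|\mathbb EF_x(M)-\Pr(X_J=x)|\le2\epsilon\Big(\sum_e\|\ell_e\|_*\Big)^{|J|}.
$$

Let $B\ge1$ bound both the supremum and the Lipschitz constant of $(\ell_e)_e$ as a map from $C$ to $\ell^1(\mathcal E)$. Changing one factor at a time gives

$$
\sum_x|F_x(M)-F_x(\widetilde M)|\le B^{|J|}\sum_{i\in J}\|M_i-\widetilde M_i\|.
$$

Take expectations, add the two bounds, and enlarge $A_1$. □

*Proof of Eq. (7).* A maximal coupling of $\widetilde M$ and $X$ gives

$$
W_1(M,P)\le\sum_i\mathbb E\|M_i-\widetilde M_i\|+\tfrac12D\sqrt L\,\|\operatorname{Law}(\widetilde M)-P\|_1.\tag{9}
$$

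If $\eta\le1$, apply Lemma 2 with $m=L$. If $\eta>1$, use $W_1(M,P)\le D\sqrt L$. □

For $L<4$, the same proof with $m=4$ applies whenever $K\ge4\rho$. Thus the consistency result of Jiang et al. (2026) follows for every sequence length.

### B.3. Schedules that cover an interval

Suppose $\mu$ dominates $c_0>0$ times Lebesgue measure on $[a-h,a+h]$, as it does for the capped schedule in Section 4.1. The Legendre polynomials satisfy $|\mathsf P_j(x)|\le(2|x|+1)^j$ by their three-term recurrence. Expanding $g$ in them and applying Cauchy–Schwarz gives

$$
\Gamma_k^2\le\frac1{2hc_0}\sum_{j<k}(2j+1)\mathsf P_j(-a/h)^2\le\frac{k^2}{2hc_0}(1+2a/h)^{2k}.
$$

## C. Generators with Small Loss and Incorrect Endpoints

### C.1. From couplings to generators

Approximating couplings by maps is standard in optimal transport. We check that the approximation also preserves the loss.

**Lemma 3** (Deterministic approximation)**.** *For a bounded schedule and any coupling $(M,U)$, there are generators $M_n$ with $\operatorname{Law}(M_n)=\operatorname{Law}(M)$ and $\mathcal L(M_n)\to\mathcal L(M)$.*

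*Proof.* Let $S$ be the finite range of $M$. Partition $\mathbb R^{Ld}$ into cubes of side $1/n$. Since Gaussian measure is atomless, each cube $F$ splits into pieces of Gaussian measure $\Pr(U\in F,M=x)$, for $x\in S$. Set $M_n=x$ on the corresponding piece. This preserves the endpoint law.

Fix $r$ and put $c=\sqrt{s^2-b^2}>0$. The function $u\mapsto\phi_c(y-x-bu)$ is Lipschitz. Hence the query densities $q_n(y)=\mathbb E\phi_c(y-M_n-bU)$ converge pointwise to the query density of the coupling.

Each query is a point of $S$ plus $s$ times a standard Gaussian, so $q_n\le\bar q:=\sum_{x\in S}\phi_s(\cdot-x)$. For $x_0\in\operatorname{supp}P$, the reference density satisfies $p\ge P(x_0)\phi_s(\cdot-x_0)$. Therefore

$$
-p\le q_n\log\frac{q_n}p\le\bar q\left(\log\frac{|S|}{P(x_0)}+\frac{D\sqrt L\,\|y-x_0\|}{s^2}\right).
$$

Both bounds are integrable in $y$, with integrals bounded uniformly over $s\ge s_0$. Apply dominated convergence first in $y$ and then in $r$. □

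### C.2. Optimality of the rates

*Proof of Theorem 1(a) and (b).* We construct couplings with $M$ independent of $U$. Let $q,p$ be the densities of $M+s_0Z$ and $X+s_0Z$. Data processing gives $\mathcal L(M)\le|\Lambda|\chi^2(q\|p)$. Lemma 3 then supplies a generator with the same law and at most twice this bound on its loss.

Suppose $\tau=1/2$. Choose a point mass $R\ne P$ on $\mathcal E^L$ and let $M\sim(1-t)P+tR$. Kantorovich duality gives $W_1(M,P)=tW_1(R,P)$. Also $\chi^2(q\|p)=t^2\chi^2(R*\phi_{s_0}\|p)$. The last factor is finite because $p$ dominates a multiple of a translate of $\phi_{s_0}$.

Suppose $\tau=1/4$. Some $x\in\operatorname{supp}P$ is not an extreme point of $C^L$, so $x\pm tv\in C^L$ for a unit vector $v$ and all small $t$. Split the atom at $x$ equally between these two points. For small $t$, we have $W_1(M,P)\ge P(x)t$. The bound $p\ge P(x)\phi_{s_0}(\cdot-x)$ and a Gaussian integral give

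$$
\chi^2(q\|p)\le P(x)\{\cosh(t^2/s_0^2)-1\}=O(t^4).
$$

Taking $t$ proportional to $\delta$ proves (a).

For (b), label two vertices $e_+,e_-$ by signs $\varsigma=\pm1$. Let $P$ be uniform on $\{e_+,e_-\}^L$, and let $M$ be uniform on the sequences with $\prod_i\varsigma_i=1$. Then $W_1(M,P)\ge\|e_+-e_-\|/2$. With $Y=X+s_0Z$,

$$
\frac{q(Y)}{p(Y)}=1+\prod_i\mathbb E[\varsigma_i\mid Y_i].
$$

Thus $\chi^2(q\|p)=\beta^L$, where $\beta=\mathbb E\big(\mathbb E[\varsigma_1\mid Y_1]^2\big)<1$. □

### C.3. Cancelling several scales at one position

The next lemma deforms a linear relation among polynomial evaluations on the codebook into a relation among exponentials. Fourier inversion turns the latter into a cancelling family.

**Lemma 4** (Gaussian-dominated cancellation)**.** *Let $\Sigma$ be an affine hull or sphere as in Section 4.2, and let $1\le m\le\rho$. Suppose every polynomial of degree less than $m$ that vanishes on $\mathcal E$ vanishes on $\Sigma$. For any distinct reals $t_1,\dots,t_m$, there is a real family $(h_e)$ that cancels every $t_j$, satisfies $|h_e|\le\phi$, and has $\int h_e\ne0$ for some $e$.*

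*Proof.* Translations and rotations of the codebook preserve the problem, and dilations only rescale the $t_j$. Directions orthogonal to the affine hull are handled by multiplying by their Gaussian density. We may therefore assume that $\mathcal E\subset\mathbb R^n$ and that $\Sigma$ is either $\mathbb R^n$ or its unit sphere.

*Polynomial bases.* If $\Sigma=\mathbb R^n$, let $\mathcal H_k$ be the real homogeneous polynomials of degree $k$ in $\omega\in\mathbb R^n$, and put $G_k(z,q)=z^k$. If $\Sigma$ is the sphere, let $\mathcal H_k$ be the harmonic ones, and put $G_k(z,q)=q^{k/2}\mathsf C_k(z/\sqrt q)$. Here $\mathsf C_k$ is the monic Gegenbauer polynomial of index $n/2-1$, or the monic Chebyshev polynomial when $n=2$.

We use the following facts. They are immediate in the first case and classical in the second (Stein and Weiss, 1971, Chapter IV, Section 2).

- $G_k$ is a polynomial in $(z,q)$, monic of degree $k$ in $z$, with $G_k(z,0)=z^k$. Its zeros in $z$ have modulus at most $|q|^{1/2}$.
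- For $x\in\Sigma$, the polynomial $G_k(\omega\cdot x,\omega\cdot\omega)$ belongs to $\mathcal H_k$.
- The restrictions to $\Sigma$ of polynomials of degree less than $m$ form a space of dimension $n_m=\sum_{k<m}\dim\mathcal H_k$.

By hypothesis, some set $S\subset\mathcal E$ of $n_m$ codewords has linearly independent evaluation functionals on these polynomials. Since $m-1<\rho$, there is a further codeword $e_*\notin S$. Define

$$
\mathbf g_x=\big(G_k(\omega\cdot x,\omega\cdot\omega)\big)_{0\le k<m}.
$$

A real relation $\sum_{x\in S}a_x\mathbf g_x=0$ implies, by induction on $k$, that $\sum_xa_x(\omega\cdot x)^k=0$ for all $k<m$. It therefore annihilates every polynomial of degree less than $m$, and must be trivial. Counting dimensions shows that $(\mathbf g_x)_{x\in S}$ is a basis of $\bigoplus_{k<m}\mathcal H_k$.

*Division of the exponential.* Write $G=G_m(\cdot,q)$. In Cauchy's formula for $e^{tz}$, insert

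$$
\frac1{\zeta-z}=\frac{G(\zeta)-G(z)}{(\zeta-z)G(\zeta)}+\frac{G(z)}{(\zeta-z)G(\zeta)}.
$$

The difference quotient of $G$ is a combination of $G_0(z,q),\dots,G_{m-1}(z,q)$ with coefficients polynomial in $(\zeta,q)$. We obtain

$$
e^{tz}=\sum_{k<m}c_k(t,q)G_k(z,q)+G_m(z,q)R(t,z,q).\tag{10}
$$

For $R$ use the circle $|\zeta|=1+|z|+|q|^{1/2}$, and for $c_k$ use $|\zeta|=1+|q|^{1/2}$. The denominators in these integrals have modulus at least one. Thus, for fixed real $t$, the functions $c_k$ and $R$ are entire, real at real arguments, and bounded by $c\exp\{c(|z|+|q|^{1/2})\}$ for some $c$. At $q=0$, Eq. (10) is Taylor's formula, so $c_k(t,0)=t^k/k!$.

*Lifting a relation.* Let $\mathcal A$ be the ring of entire functions on $\mathbb C^n$ that are real on $\mathbb R^n$ and bounded by $ce^{c\|\omega\|}$ for some $c$. Let $\mathcal R$ consist of the fractions from $\mathcal A$ whose denominators are nonzero at the origin. This is a local ring, and its maximal ideal $\mathfrak m$ consists of the fractions vanishing at the origin.

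Let $I_k$ be the ideal of $\mathcal R$ generated by $\mathcal H_k$. Partial derivatives map $\mathcal H_{k+1}$ into $\mathcal H_k$, so Euler's identity gives $I_{k+1}\subset\mathfrak mI_k$. The module $\mathcal N=\bigoplus_{k<m}I_k$ is generated by the finite set $(\mathbf g_x)_{x\in S}$.

The matrix $T=(c_k(t_j,\omega\cdot\omega))_{j,k}$ has entries in $\mathcal A$. At the origin it is a Vandermonde matrix with rescaled columns, so it is invertible over $\mathcal R$. Put $\mathbf v_x=(e^{t_j\omega\cdot x})_{j=1}^m$. For $x\in\mathcal E$, Eq. (10) shows that every coordinate of $T^{-1}\mathbf v_x-\mathbf g_x$ lies in $I_m$. Hence

$$
T^{-1}\mathbf v_x\in\mathcal N,\qquad T^{-1}\mathbf v_x-\mathbf g_x\in\mathfrak m\mathcal N.
$$

Nakayama's lemma states that elements generating a finitely generated module over a local ring modulo the maximal ideal also generate the module. Thus $(T^{-1}\mathbf v_x)_{x\in S}$ generates $\mathcal N$. In particular, $\mathbf v_{e_*}$ is an $\mathcal R$-linear combination of $(\mathbf v_x)_{x\in S}$. Clearing denominators gives $f_e\in\mathcal A$ with

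$$
\sum_{e\in\mathcal E}f_e(\omega)\exp(t_j\omega\cdot e)=0\quad(1\le j\le m),\qquad f_{e_*}(0)\ne0.\tag{11}
$$

*Fourier inversion.* Define the real functions

$$
h_e(u)=(2\pi)^{-n}\int_{\mathbb R^n}f_e(\mathrm iy)\exp\big(-\|y\|^2/4-\mathrm iy\cdot u\big)\,dy.
$$

Equation (11) at $\omega=\mathrm iy$ shows that $(h_e)$ cancels each $t_j$. The growth bound on $f_e$ permits the contour shift $y\mapsto y-2\mathrm iu$, which gives

$$
h_e(u)=(2\pi)^{-n}\exp(-\|u\|^2)\int_{\mathbb R^n}f_e(2u+\mathrm iy)\exp(-\|y\|^2/4)\,dy.
$$

Hence $|h_e(u)|\le c\exp(-\|u\|^2+c\|u\|)\le c'\phi(u)$ for suitable constants. Fourier inversion gives $\int h_e=f_e(0)$. Dividing the family by $c'$ completes the proof. □

*Proof of Theorem 2.* Sufficiency follows from Eq. (7). Suppose $K<\rho L$. Extend $\{0,1/b_1,\dots,1/b_K\}$ to a set of $\rho L$ reals, and divide it into $L$ groups of size $\rho$. Lemma 4 with $m=\rho$ gives a family $h^{(i)}$ cancelling the $i$th group.

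Take $a=\min_xP(x)>0$ in Eq. (6). The bounds $|h_e^{(i)}|\le\phi$ give $\pi\ge0$, so $\pi$ is a coupling with zero loss by Section 3.2. Its token law is

$$
P(x)+a\prod_i\int h^{(i)}_{x_i},
$$

which differs from $P(x)$ for some $x$. Lemma 3 supplies the required generators. □

For any codebook with $\rho\ge2$, Lemma 4 applies with $m=2$ and $\Sigma$ the affine hull. The same argument then shows that $K\ge2L$ is necessary, as stated in Section 5.

## D. Sparse Targets

### D.1. Recovery from small marginals

**Lemma 5** (Quantitative neighborliness)**.** *Let $p,q$ be finite nonnegative measures on $\mathcal E^n$, with $n\ge1$ and $|\operatorname{supp}p|<2^k$. Suppose $|p(F)-q(F)|\le\epsilon$ for every set $F$ defined by fixing at most $k$ coordinates. Then $\|p-q\|_1\le(2nV)^k\epsilon$.*

*Proof.* We use induction on $k$. If $k=0$, then $p=0$ and the total mass of $q$ is at most $\epsilon$.

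For $k\ge1$, let $x_i^*$ be a most frequent value of coordinate $i$ among the support points of $p$. Each slice $\{x_i=e\}$ with $e\ne x_i^*$ contains fewer than $2^{k-1}$ support points. The restrictions of $p,q$ to this slice satisfy the hypothesis with $k-1$.

These $n(V-1)$ slices cover every point except $x^*$. The error at $x^*$ is at most $\epsilon$ plus the total error elsewhere. Hence

$$
\|p-q\|_1\le\epsilon+2n(V-1)(2nV)^{k-1}\epsilon\le(2nV)^k\epsilon.\qquad\square
$$

*Proof of Eq. (8).* If $k=L$, use Theorem 1. Otherwise $N<2^k$ and $k\ge4$. As before, we may assume $\eta=(\Gamma_{\rho k}^2\mathcal L(M))^\tau\le1$. Write $Q=\operatorname{Law}(\widetilde M)$ and $S=\operatorname{supp}P$.

Some set $J$ of at most $N-1$ positions distinguishes all members of $S$, as in Bondy (1972). To construct it, repeatedly add a position separating two sequences that still agree; each addition increases the number of distinct restrictions.

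Apply Lemma 2 with $m=k$, and then Lemma 5 on $J\cup\{i\}$. For every $i$, the marginals of $P$ and $Q$ on this set differ in $\ell^1$ by at most $\eta'=(2NVA_1)^k\eta$.

If a sequence agrees with some member of $S$ on $J\cup\{i\}$ for every $i$, those members all agree on $J$ and so coincide. The sequence then lies in $S$. A union bound gives $Q(S^c)\le L\eta'$. Since restriction to $J$ is injective on $S$,

$$
\|Q-P\|_1\le\|Q_J-P_J\|_1+2Q(S^c)\le(2L+1)\eta'.
$$

Substitution into Eq. (9) proves Eq. (8). □

### D.2. An explicit parity construction

*Proof of Proposition 4 and the lower bound in Theorem 3.* Put $\bar e=(e_1+e_2)/2$ and $v=(e_1-e_2)/2$, so that the two codewords are $\bar e+\varsigma v$ with $\varsigma=\pm1$. First work on $K+1$ positions, indexed by $j=0,\dots,K$. Let $t_0=0$ and $t_j=1/b_j$ for $j\ge1$, and define

$$
\psi_j(w)=\min\{\phi(w+t_jv),\phi(w-t_jv)\},\qquad \int\psi_j=2\Phi(-t_j\|v\|).
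$$

Set $h^{(j)}_\varsigma(u)=\varsigma\,\psi_j(u+t_j\varsigma v)$, with zero components at all other codewords. This family is bounded in absolute value by $\phi$. It cancels $t_j$, because

$$
\sum_\varsigma h^{(j)}_\varsigma\big(w-t_j(\bar e+\varsigma v)\big)=\sum_\varsigma\varsigma\,\psi_j(w-t_j\bar e)=0.
$$

Let the target be uniform on the $2^K$ sequences with $\prod_j\varsigma_j=1$, and take $a=-2^{-K}$ in Eq. (6). On the target's support, the perturbation is no larger in magnitude than the first term. Off the support, it is nonnegative. We obtain a coupling with zero loss whose mass off the support is

$$
2^K\cdot2^{-K}\prod_{j=0}^K\int\psi_j=\delta.
$$

For Theorem 3, fill the remaining positions with the constant codeword $e_1$ and independent Gaussian noise. The inequality $K<k$ gives $K+1\le L$ and $2^K\le N$, so the target is admissible.

For Proposition 4, take $\lfloor L/(K+1)\rfloor$ independent copies of the target and the coupling, and fill the remaining positions in the same way. The loss remains zero, and each block is invalid independently with probability $\delta$.

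In both cases, Lemma 3 gives deterministic generators with the same endpoint law and losses tending to zero. □
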